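# Finite-time stabilization of unknown two-sided nonlinear systems: a common growth bound is necessary and sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what must be known about the growth of a nonlinear plant when no triangular coordinates are available to the controller. The plants are smooth and their state is measured exactly. They satisfy a coordinate-free two-sidedness condition and a Hölder bound on the time needed to reach the origin. They include all globally feedback linearizable systems, odd-power triangular systems in arbitrary coordinates, and bracket generating driftless systems. In dimension at least two, we fix any set of admitted growth rates for the vector field and its derivatives. We prove that one deterministic controller can regulate all such plants if and only if these rates have a common bound. When they do, a logic-based switching controller achieves Lyapunov stability and exact convergence before a prescribed time, with bounded state and input. We also prove that no deterministic causal controller regulates all globally feedback linearizable systems, even in the plane.

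## I. Introduction

### A. Background and motivations

A basic task of adaptive control is to find out how little knowledge of a plant suffices to stabilize it. For linear plants, Nussbaum [2] removed the sign of the control gain. Mårtensson [3] showed that the order of a stabilizing regulator is enough. A switching version is given in [4], and nonlinear versions in [5], [6].

Global results for nonlinear plants usually rest on one of two kinds of knowledge. The first is a known parametrization. It is combined with triangular structure in [7], with matching or growth conditions in [8], and with a known family of stabilizers or Lyapunov functions in [9], [10].

The second is a known system of coordinates. Funnel control [11] uses an output of known relative degree and its derivatives. The semiglobal data-driven design in [12] measures a linearizing output. For strict feedback systems with unknown control directions, finite time convergence is obtained in [13] under *structured* uncertainties, which are bounded by known functions with unknown parameters. Zheng, Wang, Chen and Xie [1] treat *unstructured* uncertainties, for which no bounding function is available. Their switching barriers confine the triangular coordinates one after another.

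Less is available without either kind of knowledge. The methods in [14], [15] learn the current velocity by short probes under known Lipschitz bounds. In [15] they approach states in a guaranteed reachable set, and higher relative degree is left open. The limits of feedback in [16], [17] concern discrete time or a fixed sampling period. The result of [1] therefore suggests the following question:

*If the coordinates are unknown as well, how unstructured can the uncertainties be?*

There are three difficulties.

1) There is no coordinate on which to place a barrier. Each failed trial may carry the state into a new region.

2) Homogeneous finite time laws depend on coordinates that are now hidden.

3) An impossibility proof must cover controllers that observe continuously and react arbitrarily fast.

### B. Contributions

We answer the question for smooth plants satisfying Assumptions 1 and 2 below, with exact state measurements.

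- **Sufficiency (Theorem 1).** Suppose the vector field and its first $n$ derivatives are bounded by a known function, however large, times an unknown constant. Then one controller achieves prescribed time stabilization. It needs no bound on a linearizing transformation and no lower bound on any gain. It needs no control direction, relative degree or power.
- **Necessity (Theorem 2).** For $n\ge2$, if the admitted growth rates have no common bound, then no deterministic controller achieves even asymptotic regulation. With unrestricted growth, this already holds for integrator chains with matched uncertainties, seen in unknown coordinates.

Thus, in unknown coordinates, the problem is solvable exactly when the uncertainties are structured (Corollary 1). In particular, the knowledge of the coordinates in [1] cannot simply be dropped.

The controller is an existence result. It uses exact measurements and instantaneous computation, and its input updates may accumulate at the arrival time. No practical bound on the transient is claimed.

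### C. Organizations

Section II states the problem and the lemmas. Sections III and IV prove sufficiency and necessity. Section V gives examples and Section VI concludes. The lemmas are proved in the Appendices.

*Notations.* $\mathbb N=\{1,2,\dots\}$, and $B_R$ is the closed ball of radius $R$ about $0$. Smooth means $C^\infty$. The time-one flow of a vector field $V$ is $e^V$. For a diffeomorphism $\varphi$, $\varphi^*V(x)\triangleq D\varphi(x)^{-1}V(\varphi(x))$.

## II. Preliminaries and problem formulation

### A. Problem formulation

The plant is

$$\dot x=F(x,u),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m, \tag{1}$$

where $F$ is smooth and unknown, and $F(0,0)=0$. Write $F_u\triangleq F(\cdot,u)$. Starting from $\mathcal G_0\triangleq\{\mathrm{id}\}$, put

$$\mathcal Y_k\triangleq\{\varphi^*F_u:\ \varphi\in\mathcal G_k,\ u\in\mathbb R^m\}.$$

Let $\mathcal G_{k+1}$ be the group generated by the maps $e^{\chi(Y-Y')}$, where $Y,Y'\in\mathcal Y_k$ and $\chi\in C_c^\infty(\mathbb R^n)$. Let $C_k(x)$ be the closed convex hull of $\{Y(x):Y\in\mathcal Y_k\}$. All these sets increase with $k$.

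**Assumption 1** *(Two-sidedness).* For every $x$, the sets $C_0(x),\dots,C_{n-1}(x)$ are affine subspaces, and $C_{n-1}(x)=\mathbb R^n$.

**Assumption 2.** There is an unknown $N\in\mathbb N$ such that every sufficiently small $x$ can be steered to $0$ within time $|x|^{1/N}$ by a measurable input with $|u|\le N$.

**Remark 1** *(Meaning of the assumptions).* The field $\varphi^*F_u$ is the velocity obtained by moving to $\varphi(x)$, applying $u$ briefly, and moving back. Two-sidedness says that a component of these velocities which can be changed at all can be made arbitrarily large with either sign. Transporting and convexifying velocities is the enlargement technique of Jurdjevic and Kupka [18]. Here it will be carried out without a model. Both assumptions are independent of coordinates, and Lemma 3 gives explicit classes that satisfy them. □

A *growth rate* is a nondecreasing function $\gamma:\mathbb N\to[1,\infty)$. The plant *has growth* $\gamma$ if, for some unknown constant $\theta$,

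$$\|F\|_r\triangleq\max_{|\alpha|\le n,\ |x|\le r,\ |u|\le r}|\partial^\alpha F(x,u)|\le\theta\,r\,\gamma(r)\qquad(r\in\mathbb N). \tag{2}$$

Every smooth plant has some growth rate. For a nonempty set $\Gamma$ of rates, let $\mathcal P(\Gamma)$ consist of the plants that satisfy Assumptions 1 and 2 and have growth $\gamma$ for some $\gamma\in\Gamma$. We say that $\Gamma$ has a *common bound* if there is a rate $E$ with $\sup_r\gamma(r)/E(r)<\infty$ for each $\gamma\in\Gamma$.

A *record* is a pair $(x,u)$ on an interval $[0,t]$, with $x$ absolutely continuous and $u$ bounded and measurable. A *controller* is any set of records, called admitted. A *closed-loop solution* is a solution of (1) whose restrictions to the intervals $[0,t]$ are all admitted. This covers deterministic causal laws with arbitrary memory, switching, barriers or exact differentiators.

A controller *regulates* a plant if closed-loop solutions exist from every initial state, and each of them extends to one on $[0,\infty)$ with $x(t)\to0$. We aim for more.

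**Problem 1** *(Prescribed time stabilization).* Given $T>0$ and a class of plants, find one controller such that, for every plant in the class:

1) from every initial state there is a unique maximal closed-loop solution, it is defined on $[0,\infty)$, and $x,u$ are bounded;

2) $x(t)=0$ for all $t\ge T$;

3) $\sup_{t\ge0}|x(t)|\to0$ as $x(0)\to0$.

### B. Technical lemmas

The controller needs plant-independent names for elements of $\mathcal G_k$ and $\mathcal Y_k$. Fix a countable set $\mathcal X\subset C_c^\infty(\mathbb R^n)$ such that each $\chi\in C_c^\infty(\mathbb R^n)$ is a $C^\infty$ limit of elements of $\mathcal X$ supported in a common compact set.

- The only *word* of level $0$ is the empty word.
- A *velocity* of level $k$ is a pair $(\varphi,u)$, with $\varphi$ a word of level $k$ and $u\in\mathbb Q^m$.
- A word of level $k+1$ is a finite list of triples $(\chi,Y,Y')$, with $\chi\in\mathcal X$ and $Y,Y'$ velocities of level $k$.

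Given a plant, a velocity denotes $\varphi^*F_u$, and a word denotes the composition of the maps $e^{\chi(Y-Y')}$. Reversing the list and exchanging $Y,Y'$ gives the inverse word. There are countably many words and velocities.

Fix $\gamma$, and let $\mathcal F_K$ be the set of plants satisfying (2) with $\theta=K$.

**Lemma 1.** Let $k\le n-1$. On each ball, a given word of level $k$ is bounded in $C^{n-k+1}$, and a given velocity of level $k$ is bounded in $C^{n-k}$, uniformly over $F\in\mathcal F_K$.

**Lemma 2.** Let Assumption 1 hold, and let $Y_1,Y_2,\dots$ list all velocities of a level $k\le n-1$. Let $V=\chi(Y_1-Y_2)$ with $\chi\in\mathcal X$, or let $V$ be constant if $k=n-1$. For all $\eta,R>0$ there is $d_0$ such that every $x\in B_R$ admits $c_1,\dots,c_{d_0}\ge0$ with

$$\sum_i c_i\le\eta,\qquad\Big|V(x)-\sum_i c_iY_i(x)\Big|<\eta .$$

**Lemma 3.** 1) Suppose that, in some global coordinates preserving the origin, (1) reads

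$$\dot z_i=f_i(z_1,\dots,z_{i+1}),\qquad z_i\in\mathbb R^{n_i},\quad i=1,\dots,\ell,\quad z_{\ell+1}=u. \tag{3}$$

If the range of each map $f_i(z_1,\dots,z_i,\cdot)$ has convex hull $\mathbb R^{n_i}$, then Assumption 1 holds. Assumption 2 also holds if

$$f_i(0,\dots,0,s)=P_i(s)+O(|s|^{\nu_i+1}),$$

where $P_i$ is a homogeneous polynomial map of degree $\nu_i\ge1$ whose range has convex hull $\mathbb R^{n_i}$.

2) Let $F=f+\sum_i u_ig_i$, where the $g_i$ and their iterated Lie brackets span $\mathbb R^n$ at every point. Then Assumption 1 holds. If $f=0$, so does Assumption 2.

**Lemma 4.** Let $I=[1,c]$ or $I=[1,\infty)$, and let $S\subset\mathbb R^2$ be the graph of a continuous function on $I$. Let $p$ be a germ of a smooth function along $S$, with $p>0$ and $\partial_2p>0$ on $S$. For each $R>0$, this germ extends to a smooth function $\tilde p$ on $\mathbb R^2$ such that:

- $\tilde p(0)=0$ and $\partial_2\tilde p>0$;
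- every $\tilde p(z_1,\cdot)$ is onto $\mathbb R$;
- $\tilde p>0$ on $\{z_1\ge1,\ z_2\ge-R\}$.

## III. Finite time stabilization

In this section $\gamma$ is fixed, and all plants have growth $\gamma$ and satisfy Assumption 1. We construct one procedure that approaches the origin and another that reaches it exactly. A switching rule then combines them.

### A. Controller design

Every input is built from *holds*. The operation $\mathrm{Hold}(u,\tau)$ applies the constant $u$ until time $\tau$ has elapsed or the state has moved a distance $1$, whichever comes first. Finitely many holds therefore cannot cause finite escape.

**Proposition 1.** Let $\varphi$ be a word of level at most $n-1$, or a given translation of $\mathbb R^n$. For all $K\in\mathbb N$ and $\varepsilon>0$, there is a plant-independent procedure $\mathrm{Move}(\varphi,K,\varepsilon)$ such that, from every initial state $x^0$:

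1) it stops after finitely many holds and within time $\varepsilon$;

2) if $F\in\mathcal F_K$, it stops within distance $\varepsilon$ of $\varphi(x^0)$.

The integer $K$ is a guess of $\theta$. Statement 1) holds even when the guess is wrong.

*Proof.* *Step 0.* For the empty word, do nothing.

*Step $k+1$ $(0\le k\le n-1)$.* Suppose Move is available for words of level $k$. We construct it for $e^V$. If $k<n-1$, then $V=\chi(Y-Y')$, with $\chi\in\mathcal X$ and $Y,Y'$ of level $k$. If $k=n-1$, then $V$ is a given constant.

This is enough. By Lemma 1, the $l$ factors of a word have a common Lipschitz constant $M\ge1$ over $\mathcal F_K$. They can be executed in turn with tolerance $\varepsilon/(lM^l)$.

*a) Pulses.* For a velocity $Z=(\psi,u)$ of level $k$ and $0<\tau\le1$, let $\mathrm{Pulse}(Z,K,\tau)$ be

$$\mathrm{Move}(\psi,K,\tau^2),\quad\mathrm{Hold}(u,\tau),\quad\mathrm{Move}(\psi^{-1},K,\tau^2).$$

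It consists of finitely many holds and lasts at most $3\tau$.

Suppose $F\in\mathcal F_K$, the pulse starts at $x$, and $\tau$ is small. Then the middle hold is not interrupted, and it ends at $\psi(x)+\tau F_u(\psi(x))+O(\tau^2)$. Apply Taylor's formula to $\psi^{-1}$ and use Lemma 1. For each ball we obtain $L\ge1$, independent of $F\in\mathcal F_K$, such that the final state $x^+$ satisfies

$$|x^+-x-\tau Z(x)|\le L\tau^2,\qquad |Z(x)|\le L,\qquad |DZ(x)|\le L \tag{4}$$

for $x$ in that ball and $\tau\le1/L$. In particular, $|x^+-x|\le2L\tau$.

*b) The procedure.* Choose $\Lambda\ge1$ bounding $|V|$ and $|DV|$ on $\mathbb R^n$ for all $F\in\mathcal F_K$. If $k<n-1$, let it also bound $2|\chi|$. Set

$$R=|x^0|+\Lambda+1,\qquad \eta=\tfrac1{16}e^{-\Lambda}\min\{\varepsilon,1\}.$$

List the velocities of level $k$ as $Y_1,Y_2,\dots$, beginning with $Y,Y'$ if $k<n-1$. Let $L_d\ge\Lambda$ be a common constant in (4) for $Y_1,\dots,Y_d$, the guess $K+d$ and the ball $B_{R+1}$. Put

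$$h_d=\frac{\eta}{2^dL_d^2},\qquad \tau_d=\frac{\eta h_d}{3dL_d}.$$

Start with $d=2$ and a virtual clock $s=0$. While $s<1$ and the current state $x$ lies in $B_R$, perform the following round.

1. *Probe.* For $i=1,\dots,d$, run $\mathrm{Pulse}(Y_i,K+d,\tau_d)$, and let $\hat Y_i$ be its displacement divided by $\tau_d$. Put $\hat V=\chi(x)(\hat Y_1-\hat Y_2)$, or $\hat V=V$ in the constant case.

2. *Test.* Look for $c_i\ge0$ with
$$\sum_i c_i\le\eta,\qquad\Big|\hat V-\sum_i c_i\hat Y_i\Big|\le3\eta. \tag{5}$$
If there is no solution, put $h=0$, increase $d$ by one and end the round.

3. *Push.* Otherwise take the solution of least norm and put $h=\min\{h_d,1-s\}$. Run $\mathrm{Pulse}(Y_i,K+d,c_ih)$ for each $c_i>0$. Increase $s$ by $h$.

*c) Duration.* Each value of $d$ has at most one failed round. Each successful round, except possibly the last, has $h=h_d$. Hence

$$\sum_{\text{rounds}}h_d\le2. \tag{6}$$

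The probes of a round last at most $\eta h_d$, and its pushes last at most $3\eta h$. The total time is at most $5\eta\le\varepsilon$.

*d) Accuracy of a probe.* Suppose $F\in\mathcal F_{K+d}$. Apply (4) to the successive pulses of a round starting at $x\in B_R$. The displacements of the probes total at most $\eta h_d$, and those of the pushes total at most $2L_d\eta h$. Thus every pulse starts within $3L_d\eta h_d\le1$ of $x$, where (4) is valid. It follows that

$$|\hat Y_i-Y_i(x)|\le L_d\tau_d+L_d\eta h_d\le\eta/L_d,\qquad|\hat V-V(x)|\le\eta .$$

Consequently, whenever $c_i\ge0$ and $\sum_i c_i\le\eta$,

$$\Big|\Big(\hat V-\sum_i c_i\hat Y_i\Big)-\Big(V(x)-\sum_i c_iY_i(x)\Big)\Big|\le2\eta. \tag{7}$$

*e) Termination.* Let $d_0$ be given by Lemma 2 for the true plant. If $d\ge\max\{d_0,\theta\}$, then (7) holds and (5) has a solution. So $d$ stays bounded, and $h_d$ takes finitely many positive values. By (6), there are finitely many rounds. This proves 1).

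*f) Final error.* Now let $F\in\mathcal F_K$, so that part d) applies to every round. By (4), (5) and (7), a round from $x$ ends at a state $x^+$ with

$$|x^+-x-hV(x)|\le\eta h_d+5\eta h+3L_d^2\eta^2hh_d+L_d\eta^2h^2\le7\eta h_d .$$

Also $|e^{hV}(x)-x-hV(x)|\le\Lambda^2h^2\le\eta h_d$. The map $e^{hV}$ has Lipschitz constant $e^{\Lambda h}$. Summing the errors and using (6), the state after each round is within

$$16\eta e^\Lambda=\min\{\varepsilon,1\}$$

of $e^{sV}(x^0)$. In particular it lies in $B_R$. The procedure therefore stops at $s=1$, which proves 2). ∎

We next construct the terminal procedure. For $\mathbf v=(v_1,\dots,v_k)$, put

$$H_{\mathbf v}\triangleq\mathcal L_{v_1}\cdots\mathcal L_{v_k}\mathrm{id},\qquad\text{where }\ \mathcal L_vH\triangleq DH\,F_v .$$

These functions can be measured without resetting the state. For the empty tuple, $\mathrm{Meas}(\mathbf v,\delta)$ returns the current state. Otherwise, with $\mathbf v'=(v_2,\dots,v_k)$, it performs

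$$a:=\mathrm{Meas}(\mathbf v',\delta^2),\quad\mathrm{Hold}(v_1,\delta),\quad b:=\mathrm{Meas}(\mathbf v',\delta^2)$$

and returns $(b-a)/\delta$. For $\delta\le1/4$, induction shows that it lasts at most $2\delta$.

Suppose it starts at $x$ and $\delta$ is small. The second inner call then starts at $x+\delta F_{v_1}(x)+O(\delta^2)$. By induction,

$$a=H_{\mathbf v'}(x)+O(\delta^2),\qquad b=H_{\mathbf v'}(x)+\delta H_{\mathbf v}(x)+O(\delta^2).$$

Hence the returned value is

$$H_{\mathbf v}(x)+O(\delta). \tag{8}$$

For a fixed plant, this estimate is uniform over bounded $x$, $v_i$ and $k$.

The procedure $\mathrm{Land}(N)$ repeats the following cycle, where $x$ is the state at the start of the cycle and $r=|x|\le1/2$. It stops if $r=0$.

1. Take a finite $r^2$-net $U_r$ in the ball $|u|\le N$. Let $Q$ be the number of tuples from $U_r$ of lengths $1,\dots,2N$. For each of them, obtain $\hat H_{\mathbf v}:=\mathrm{Meas}(\mathbf v,r^2/(2Q))$.

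2. Consider step functions $v:[0,t]\to U_r$ with rational breakpoints and rational $t\le r^{1/N}$. Define
$$\hat x(v)=x+\sum_{k=1}^{2N}\ \int_{0<s_1<\dots<s_k<t}\hat H_{(v(s_1),\dots,v(s_k))}\,ds. \tag{9}$$
Apply, by holds, the first $v$ in a fixed enumeration with $|\hat x(v)|\le r/4$.

3. Stop and report failure if there is no such $v$, or if the new state has norm greater than $r/2$.

Formula (9) is a truncated Chen–Fliess series [19] with measured coefficients. Reaching the origin by repeated contraction is a classical device in controllability; see [20].

**Proposition 2.** Start $\mathrm{Land}(N)$ at a state of norm $r_0\le1/2$.

1) It uses $|u|\le N$. Within time $4Nr_0^{1/N}$, it either fails after finitely many holds or brings the state to $0$.

2) If Assumption 2 holds with this $N$, there is $r^*>0$, depending on the plant, such that it does not fail when $r_0\le r^*$.

*Proof.* 1) Cycle $i=0,1,\dots$ starts at norm $r_i\le2^{-i}r_0$ and lasts at most $r_i^2+r_i^{1/N}\le2r_i^{1/N}$. Since $1-2^{-1/N}\ge1/(2N)$, the time bound follows. If there are infinitely many cycles, their initial states and durations tend to zero while $u$ stays bounded. So $x(t)\to0$ at their accumulation time.

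2) All constants below depend only on $F$ and $N$. For small $r$ no hold is interrupted. The measurements last at most $r^2$ and move the state by $O(r^2)$. By (8), $\hat H_{\mathbf v}=H_{\mathbf v}(x)+O(r^2)$.

Along the solution $y$ from $x$ with input $v$, every smooth $H$ satisfies

$$H(y(t))=H(x)+\int_0^t(\mathcal L_{v(s)}H)(y(s))\,ds .$$

Iterating this identity from $H=\mathrm{id}$ expresses $y(t)$ as (9) with exact coefficients, plus a remainder $O(t^{2N+1})=O(r^2)$. By Gronwall's inequality, the displacement during the measurements changes the endpoint by another $O(r^2)$. Thus both $y(t)$ and the actual endpoint equal $\hat x(v)+O(r^2)$, uniformly in $v$.

Take the input given by Assumption 2. Shorten its duration slightly to a rational number, and approximate it within $2r^2$ in $L^1$ by one of the allowed step functions. This gives a $v$ with $|\hat x(v)|=O(r^2)$. For small $r$, the selection in the cycle is therefore possible, and the new state has norm at most $r/4+O(r^2)\le r/2$. ∎

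### B. Logic-based switching rule

Let $(N_j)=(1,1,2,1,2,3,\dots)$, so that every positive integer occurs infinitely often. Choose $0<\rho_j\le2^{-j}$ with

$$\rho_j+4N_j\rho_j^{1/N_j}\le2^{-j}T. \tag{10}$$

> **Algorithm 1.**
>
> *Initialization.* Set $j:=1$.
>
> *Switching logic (stage $j$).*
>
> 1) If the current state $\bar x$ has $|\bar x|>\rho_j$, run $\mathrm{Move}(\varphi,j,\rho_j)$ for the translation $\varphi(x)=x-\bar x$.
>
> 2) If now $|x|\le\rho_j$, run $\mathrm{Land}(N_j)$. If it reaches the origin, apply $u=0$ forever.
>
> 3) If Land was not started or has failed, set $j:=j+1$ and return to 1).

**Remark 2** *(Role of the growth bound).* A stage with a wrong guess may leave the state far away. The constant $\theta$ in (2) is valid everywhere, so this does not make the next guess harder. The geometry of the plant needs no prior bound, because the test (5) finds enough velocities by experiment. □

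### C. Main result and stability analysis

**Theorem 1.** Let $n,m\ge1$, let $T>0$, and let $\gamma$ be any growth rate. Algorithm 1, which depends only on $n,m,T,\gamma$, solves Problem 1 for all plants that have growth $\gamma$ and satisfy Assumptions 1 and 2. For each plant, the number of stages is bounded independently of the initial state.

The proof consists of three claims. Fix a plant, with its constants $\theta,N,r^*$. Choose $j^*\ge\theta$ such that $N_{j^*}=N$ and $\rho_{j^*}\le r^*$.

**Claim 1a.** *No stage after $j^*$ is entered.*

*Proof.* If stage $j^*$ is entered, Proposition 1 gives $|x|\le\rho_{j^*}$ after its first step. Land is then started, and it does not fail by Proposition 2. ∎

**Claim 1b.** *Statements 1) and 2) of Problem 1 hold.*

*Proof.* By Propositions 1 and 2, finitely many holds precede the final call of Land. During that call $|u|\le N_j$ and the state converges to $0$. Afterwards it stays there, since $F(0,0)=0$. The solution is thus uniquely defined on $[0,\infty)$, and $x,u$ are bounded. By (10), the arrival time is at most $\sum_j2^{-j}T=T$. ∎

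**Claim 1c.** *Statement 3) of Problem 1 holds.*

*Proof.* Suppose stage $j$ begins at norm $r\le\rho_j$. Then Move is skipped, and an input bounded by $N_j$ acts for time at most $4N_jr^{1/N_j}$. The largest state norm in this stage therefore tends to zero with $r$. Apply this successively to the stages $1,\dots,j^*$. ∎

This proves Theorem 1.

## IV. Necessity of the growth bound

**Theorem 2.** Let $n\ge2$ and $m\ge1$.

1) If $\Gamma$ has no common bound, no controller regulates every plant in $\mathcal P(\Gamma)$.

2) No controller regulates every plant which, in some global coordinates preserving the origin, has the form

$$\dot y_i=y_{i+1}\quad(i<n),\qquad\dot y_n=f(y)+h(y)u_1, \tag{11}$$

with $f,h$ smooth, $f(0)=0$ and $h>0$.

The proof constructs a plant together with an unbounded closed-loop solution. At each stage the plant is changed only away from the path already travelled. These changes leave the observations intact but move the state forward in a hidden coordinate.

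Put $x_{n+1}\triangleq u_1$, and let $(q,w)$ denote the plant

$$\dot x_1=q(x_1,x_2)+w(x_1,x_2)x_3,\qquad\dot x_i=x_{i+1}\quad(2\le i\le n). \tag{12}$$

Fix a smooth nondecreasing $\sigma$ that vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, and equals $1$ on $[1,\infty)$. For positive integers $r_i$ with $r_{i+1}\ge r_i+3$, and numbers $1<a_1<b_1<a_2<\cdots$, define

$$w_j=\sum_{1\le i\le j}\sigma\Big(\frac{x_1-a_i}{b_i-a_i}\Big)\,\sigma'(-x_2-r_i),\qquad0\le j\le\infty. \tag{13}$$

The $i$th term is supported in the *band* $\{x_1\ge a_i,\ -r_i-1\le x_2\le-r_i\}$.

Call the solution curves of $dx_1/dx_2=w_j$ the *leaves*. Let $\lambda_j(x_1,x_2)$ be the abscissa at which the leaf through $(x_1,x_2)$ meets $x_2=0$. Since $w_j$ is bounded, $(\lambda_j,x_2)$ is a global diffeomorphism of the plane. Since $\partial_1w_j\ge0$ and all bands lie below the axis, $\partial_1\lambda_j\ge1$. Also $\lambda_j=x_1$ when $x_1\le1$, so $\{\lambda_j\ge1\}=\{x_1\ge1\}$.

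In the coordinates $z=(\lambda_j,x_2,\dots,x_n)$, the plant $(q,w_j)$ becomes

$$\dot z_1=p(z_1,z_2)\triangleq q\,\partial_1\lambda_j,\qquad\dot z_i=z_{i+1}\quad(2\le i\le n), \tag{14}$$

with $z_{n+1}=u_1$. Write $\xi=(x_1,x_2)$. Start with $t_0=0$, $x(0)=(1,0,\dots,0)$, $b_0=1$ and

$$q_0=(1-\sigma(x_1))x_2+\sigma(x_1)\ln(1+e^{x_2}).$$

At stage $j\ge1$, a record on $[0,t_{j-1}]$ is available. We choose $r_j$ and a smooth drift $q_j$ such that:

- (D1) $q_j=q_{j-1}$ near $\xi([0,t_{j-1}])$;
- (D2) $q_j>0$ on $\{x_1\ge1,\ x_2\ge-r_j-3\}$;
- (D3) the controller regulates $(q_j,w_{j-1})$.

Claims 2b and 2c will supply such drifts.

**Claim 2a.** *Under (D1)–(D3), one can choose $a_j,b_j$ and extend the record to a closed-loop solution of $(q_j,w_j)$ on $[0,t_j]$. On this interval $x_1\ge1$ and $x_2\ge-r_j-2$, and*

$$\xi(t_j)=(b_j,-r_j-2),\qquad\lambda_j(\xi(t_j))\ge j+1. \tag{15}$$

*Proof.* We use induction on $j$. By (D1), the old record is a closed-loop solution of $(q_j,w_{j-1})$. By (D3), it has an extension converging to $0$.

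By (D2) and (14), $\lambda_{j-1}$ increases strictly, and $x_1\ge1$, as long as $x_2>-r_j-3$. So there is a first time $t_j$ with $x_2=-r_j-2$. Let $s_j\in(t_{j-1},t_j)$ be the last earlier time with $x_2=-r_j-1$.

Below the bands of $w_{j-1}$ we have $\lambda_{j-1}=\mu(x_1)$, where $\mu'\ge1$. For $j=1$ this holds everywhere. Therefore

$$b_{j-1}<x_1(s_j)<x_1(t_j).$$

Set $b_j=x_1(t_j)$ and $a_j=(x_1(s_j)+b_j)/2$.

Every point of $\xi([0,t_j])$ with $-r_j-1\le x_2\le-r_j$ was visited no later than $s_j$. It therefore has $x_1\le x_1(s_j)<a_j$. So the path misses the new band, and the record is also a closed-loop solution of $(q_j,w_j)$.

Followed upwards, the new leaf through $\xi(t_j)$ enters this band at $x_1=b_j$ and leaves it at $x_1=b_j+1$. Thus

$$\lambda_j(\xi(t_j))=\mu(b_j+1)\ge\mu(b_{j-1})+1\ge j+1. \qquad∎$$

Later bands lie strictly below $\xi([0,t_j])$, so they change neither $w_j$ nor $\lambda_j$ near that path. Consequently $\lambda_\infty$ increases strictly from $1$ to $\infty$ along the union of the records.

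This union is a closed-loop solution of $(q,w_\infty)$ whenever $q$ is smooth and

$$q=q_j\ \text{ on }\xi([0,t_j])\ \text{ for every }j. \tag{16}$$

It is unbounded by (15), so the controller does not regulate $(q,w_\infty)$. It remains to keep all these plants in the required classes.

**Claim 2b.** *Statement 1) of Theorem 2 holds.*

*Proof.* Suppose a controller regulates all of $\mathcal P(\Gamma)$. Put $\kappa(s)=s\sigma(s)$ and

$$q_j=q_0-\kappa(-x_2-r_j-3).$$

Then (D1) and (D2) hold. For the plant $(q_j,w_{j-1})$, the function $p$ in (14) is unbounded in both directions on every leaf, and $p(0,s)=s$ for small $s$. Lemma 3 gives Assumptions 1 and 2. There are finitely many bands, so $\|F\|_r=O(r)$. The plant belongs to $\mathcal P(\Gamma)$, and (D3) holds for every choice of the $r_i$.

For each finite sequence $(r_1,\dots,r_j)$, fix the extension used in Claim 2a. Then $a_j,b_j$ are functions of that sequence. Define

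$$E(r)=\max\big(\{1\}\cup\{(b_j-a_j)^{-n}:\ (r_1,\dots,r_j)\text{ with }r_j\le r\}\big).$$

Finitely many sequences enter each maximum, so $E$ is a growth rate. Since $E$ is not a common bound, some $\gamma\in\Gamma$ has $\gamma(r)\ge E(r)$ for infinitely many $r$. Choose the whole sequence $(r_j)$ among these integers, and put

$$q=q_0-\sum_{j\ge1}2^{-j}\sigma(b_j-x_1)\,\kappa(-x_2-r_j-3). \tag{17}$$

This sum is locally finite. We check three properties of $(q,w_\infty)$.

*Agreement with the record.* In the quadrant $\{x_1\le b_j,\ x_2\le-r_j-2\}$ we have $w_\infty=0$. The leaves there are vertical, and $\lambda_\infty\le\lambda_\infty(\xi(t_j))$. So the path avoids this quadrant after $t_j$. Before $t_j$ it has $x_2\ge-r_j-2$. The $j$th term of (17) therefore vanishes on the entire path, and (16) holds.

*Assumptions 1 and 2.* By (15), every leaf passes strictly to the left of some $\xi(t_j)$ and then continues vertically downwards. Along it, the $j$th term of (17) tends to infinity while $q_0$ stays bounded above. Thus $p\to-\infty$ downwards on every leaf. Upwards, $p=q_0\to+\infty$. Again $p(0,s)=s$ for small $s$, so Lemma 3 applies.

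*Growth.* The derivatives of $q$ up to order $n$ are $O(1+|x_2|)$, and the bands are disjoint. Hence

$$\|F\|_r\le Cr\max\big(\{1\}\cup\{(b_j-a_j)^{-n}:r_j\le r\}\big)\le Cr\gamma(r).$$

So $(q,w_\infty)$ belongs to $\mathcal P(\Gamma)$ and is not regulated. This is a contradiction. ∎

**Claim 2c.** *Statement 2) of Theorem 2 holds.*

*Proof.* Suppose that in (14) we have $p(0)=0$ and $\partial p/\partial z_2>0$, and that each $p(z_1,\cdot)$ is onto. Then $y=(z_1,\dot z_1,\dots,z_1^{(n-1)})$ is a triangular global change of coordinates fixing $0$. It gives (11) with $h=\partial p/\partial z_2$.

Differentiating $\partial_2\lambda_j+w_j\partial_1\lambda_j=0$ with respect to $x_1$ yields

$$\frac{\partial p}{\partial z_2}=\partial_1\lambda_j\,\big(\partial_2q+w_j\partial_1q-q\,\partial_1w_j\big).$$

Therefore the signs of $p$ and $\partial p/\partial z_2$ on the path do not change when a band is added away from it. Both are positive at the initial point for $q_0$.

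Now suppose a controller regulates all plants of the form (11). At stage $j$, the old path is the graph of a continuous function over an interval $[1,c]$ in the coordinates $(\lambda_{j-1},x_2)$. Apply Lemma 4 with $R=r_j+3$ to the germ of $q_{j-1}\partial_1\lambda_{j-1}$, and set $q_j=\tilde p/\partial_1\lambda_{j-1}$. Then (D1)–(D3) hold, and both signs remain positive on the extended path.

The full path is a graph over $[1,\infty)$ in the coordinates $(\lambda_\infty,x_2)$. By (D1), the germs of $q_j\partial_1\lambda_\infty$ along $\xi([0,t_j])$ fit together into one germ along this graph. A last application of Lemma 4 gives a plant of the form (11) that satisfies (16). It is not regulated, which is a contradiction. ∎

**Corollary 1.** Let $n\ge2$, $m\ge1$ and $T>0$, and let $\Gamma$ be a nonempty set of growth rates. The following are equivalent:

1) one controller regulates every plant in $\mathcal P(\Gamma)$;

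2) Problem 1 is solvable for $\mathcal P(\Gamma)$;

3) $\Gamma$ has a common bound.

*Proof.* If $E$ is a common bound, then $\mathcal P(\Gamma)\subset\mathcal P(\{E\})$, so Theorem 1 gives 3) ⇒ 2). The implication 2) ⇒ 1) is immediate. Theorem 2 gives 1) ⇒ 3). ∎

**Remark 3** *(Derivatives matter).* All plants in Claim 2b satisfy $|F(x,u)|\le C(1+|x|+|u|)$ with one fixed $C$. A bound on $F$ alone therefore cannot replace (2). □

## V. Examples

**Example 1** *(Growth information).* Every countable set $\{\gamma_i\}$ has the common bound $\max_{i\le r}\gamma_i(r)$. The iterated exponentials form such a set. Hence, for given $n,m,T$, one controller handles every plant that satisfies Assumptions 1 and 2 and is written with real constants, sums, products, $\exp$, $\sin$ and $\cos$. The formula need not be known.

A jointly smooth family $F(x,u,\vartheta)$ with $\vartheta\in\mathbb R^l$ has the common rate $1+\max_{|\vartheta|\le r}\|F(\cdot,\cdot,\vartheta)\|_r$. So one controller handles all its globally feedback linearizable members with equilibrium at the origin, however their linearizing maps depend on $\vartheta$. Indeed, a Brunovský form has the shape (3) when its states are grouped by distance from the input.

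In contrast, the set of all rates with $\gamma(r)\le r$ for infinitely many $r$ has no common bound. Such a rate can jump above $rE(r)$, stay constant until $r$ catches up, and repeat.

**Example 2** *(Controllability cannot replace two-sidedness).* For a sequence of signs $\varsigma=(\varsigma_k)_{k\ge1}$, let

$$O_\varsigma=\{x_1<1\}\cup\{|x_2|>4\}\cup\bigcup_k\{2k<x_1<2k+1,\ \varsigma_kx_2>2\}\subset\mathbb R^2 .$$

Choose a smooth $\alpha:\mathbb R^2\to[0,1]$ that is positive exactly on $O_\varsigma$, equals $1$ near $0$, and has derivative bounds independent of $\varsigma$. Consider

$$\dot x=(1+u_3^2)\left[(1-\alpha(x))\begin{pmatrix}1\\ \tanh u_2-x_2/3\end{pmatrix}+\alpha(x)\begin{pmatrix}u_1\\u_2\end{pmatrix}\right].$$

These plants have growth $r^2$ and satisfy Assumption 2. In the connected set $O_\varsigma$, any smooth path can be followed. From outside it, the input $\tanh u_2=\pm0.9$ leads into it, if the sign chosen occurs infinitely often in $\varsigma$. Using $u_3$, every state can thus be steered to $0$ in arbitrarily short time.

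Nevertheless, no controller regulates all these plants. Suppose one does, and start at $(1,0)$. While the state is outside $O_\varsigma$, we have $\dot x_1\ge1$ and $|x_2|\le3$. When $x_1$ reaches $2k$, choose $\varsigma_k$ so that $\varsigma_kx_2\le0$. This does not affect the past record. Then $\varsigma_kx_2\le1$ until $x_1=2k+1$, so the state stays outside $O_\varsigma$. For the resulting sequence of signs, $x_1$ is unbounded.

## VI. Conclusions

For smooth two-sided plants of dimension at least two that satisfy Assumption 2, a common growth bound is exactly the information needed for regulation in unknown coordinates. With exact measurements, the same information gives Lyapunov stability and convergence before any prescribed time. Feedback linearizability alone is not sufficient. Measurement noise, and randomized controllers with almost sure guarantees, are not treated here.

## Appendix A: Proofs of Lemmas 1 and 2

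*Proof of Lemma 1.* Use induction on the level. Level $0$ follows from (2). If vector fields with a fixed compact support are bounded in $C^s$, $s\ge1$, then their time-one flows and inverse flows are bounded in $C^s$ on balls. This follows from the variational equations and Gronwall's inequality. Composition preserves such bounds. Finally,

$$\varphi^*F_u(x)=D(\varphi^{-1})(\varphi(x))\,F_u(\varphi(x))$$

loses one derivative. ∎

*Proof of Lemma 2.* Flows of fields with a common compact support, compositions and pullbacks are continuous in the $C^\infty$ topology. By induction, the velocities of level $k$ are dense in $\mathcal Y_k$. So their convex combinations at $x$ are dense in $C_k(x)$.

By Assumption 1, $F_0(x)+V(x)/c\in C_k(x)$ for every $c>0$. Choose $c\le\eta$ with $c|F_0(x)|<\eta/2$. Approximate this point within $\eta/(2c)$ by a convex combination of velocities, and multiply by $c$. This gives the required coefficients at $x$. They also work near $x$, and compactness of $B_R$ gives $d_0$. ∎

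## Appendix B: Proof of Lemma 3

1) Work in the coordinates (3). Let $D_k$ be the subspace of the last $k$ blocks. We show that

$$C_k(z)=F_0(z)+D_{k+1}\qquad(0\le k<\ell).$$

For $k=0$ this is the hypothesis on $f_\ell$. Suppose it holds for $k-1$. The differences of fields in $\mathcal Y_{k-1}$ then lie in $D_k$ and span it at every point. Thus $\mathcal G_k$ preserves each fibre $z+D_k$. Its orbits are open in that connected fibre, so it acts transitively there.

Let $\pi$ be the projection modulo $D_k$. For $\varphi\in\mathcal G_k$, the identity $\pi\varphi=\pi$ gives $\pi\,\varphi^*F_u(z)=\pi F_u(\varphi(z))$. The blocks before $\ell-k$ are constant on the fibre. The values of block $\ell-k$ have full convex hull.

Moreover, $C_k(z)$ is closed, convex and contains $F_0(z)+D_k$. It is therefore invariant under translations by $D_k$. The formula follows. Since $\ell\le n$, Assumption 1 holds.

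For Assumption 2 we use homogeneous approximation, as in [21]. Put $\omega_{\ell+1}=1$, $\omega_i=\nu_i\omega_{i+1}+1$ and $\Delta_\epsilon z=(\epsilon^{\omega_i}z_i)_{i\le\ell}$. The substitution $z=\Delta_\epsilon\bar z$, $u=\epsilon\bar u$, $t=\epsilon\bar t$ gives

$$d\bar z_i/d\bar t=P_i(\bar z_{i+1})+O(\epsilon)$$

uniformly on compact sets.

The limit system satisfies Assumption 1. By Proposition 1, which does not use Assumption 2, each of its states can be steered arbitrarily near $0$ within time $1$ by a step input. Let $\Omega=\{\max_i|z_i|\le1\}$. Cover $\Omega$ by finitely many compact sets, each sent into the interior of $\Delta_{1/2}\Omega$ by one such input. The same inputs work for all small $\epsilon$.

Thus (3) can be steered from $\Delta_\epsilon\Omega$ into $\Delta_{\epsilon/2}\Omega$ within time $\epsilon$, with $|u|\le C\epsilon$. Iteration reaches $0$ within time $2\epsilon$. For small $z$ we may take $\epsilon=|z|^{1/\omega_1}$, so Assumption 2 holds for any $N>\omega_1$.

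2) Here $C_0(x)=f(x)+\operatorname{span}\{g_i(x)\}$, which settles Assumption 1 for $n=1$. For $\varphi\in\mathcal G_1$, the closed convex set $C_1(x)$ contains a line parallel to $\varphi^*g_i(x)$. It is therefore invariant under translations by the span of all these vectors.

Take for $\varphi$ products of flows of the fields $\chi g_j$, with $\chi=1$ near $x$, and differentiate in the flow times. This shows that the span contains all iterated brackets at $x$. Hence $C_1(x)=\mathbb R^n$.

If $f=0$, the ball-box theorem [22] gives constants $C,s$ such that every small $x$ can be joined to $0$ within time $C|x|^{1/s}$ with $|u|\le1$. This implies Assumption 2. ∎

## Appendix C: Proof of Lemma 4

All required properties are preserved by locally finite convex combinations whose weights depend only on $z_1$. By a partition of unity, it suffices to construct $\tilde p$ locally in $z_1$.

Over $(-\infty,1)$ use $z_2$. If $I=[1,c]$, use $z_2+R+1$ over $(c,\infty)$.

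Near a point $(c',\zeta)\in S$, choose a rectangle $J\times(\zeta-2\delta,\zeta+2\delta)$, with $0\notin J$, on which $p\ge p_0>0$ and $\partial_2p>0$. Shrink $J$ so that $S$ stays within $|z_2-\zeta|<\delta$ over it. Let $\beta:\mathbb R\to[0,1]$ be smooth, supported in $(\zeta-2\delta,\zeta+2\delta)$, and equal to $1$ on $[\zeta-\delta,\zeta+\delta]$. On $J\times\mathbb R$ put

$$\tilde p(z_1,z_2)=p(z_1,\zeta)+\int_\zeta^{z_2}\big[\beta(s)\,\partial_2p(z_1,s)+\epsilon(1-\beta(s))\big]\,ds .$$

This function agrees with $p$ near $S$, has positive derivative in $z_2$, and is onto on each vertical line. For $z_2\ge-R$ it is at least $p_0-\epsilon(|\zeta|+R)$, which is positive for small $\epsilon>0$. ∎
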